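# On the best rate of convergence of Morrison's method with inexact minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Morrison's shifted penalty function with a fixed weight $p$ and exponent $r$, minimized globally with a fixed relative error $\varepsilon$. A new rule for the shift is given, which tries levels on both sides of the optimal value. If the perturbation function is right continuous, its lower bounds converge with asymptotic factor at most $1/2$. If the problem also has an index $\kappa\in[0,1/r]$, in the sense of regular variation, the factor is at most $(\alpha-1)/(2\alpha-1)$, where $\alpha=(1+\varepsilon)^\kappa$. This covers problems built from polynomials, exponentials and logarithms, without convexity or constraint qualifications. Neither factor can be reduced by a deterministic rule that uses only the objective values and constraint violations found at the trial levels.

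## 1. Introduction

Penalty methods replace a constrained problem by a sequence of unconstrained ones. In the method of Morrison [14] the only quantity that changes along this sequence is an estimate of the optimal value. Consider

**Problem 1.** Minimize $F(x)$ subject to $g(x)\le 0$, where $F:R^N\to R$ and $g:R^N\to R^m$.

Let $D$ be the optimal value and let $G\ge0$ measure the constraint violation, for instance $G=\sum_i (g_i)_+^r$. Grzegórski [7] extended Morrison's method to this problem and to functionals on a topological space. For $0<\varepsilon<1$, he minimizes $I_k=p(F-M_k)_+^r+G$ up to a factor $1+\varepsilon$ and puts

$$M_{k+1}=M_k+\{(1-\varepsilon)I_k(x_k)/p\}^{1/r}. \tag{1}$$

His main result ([7], Theorems 1 and 2) is that $M_k$ increases to $D$ if the perturbation function is right continuous at zero. No rate is given for fixed $p$, and the convergence can be as slow as $1/\log k$. In the limit $p\to0$ he obtains the factor $1-(1-\varepsilon)^{1/r}$.

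Kowalik, Osborne and Ryan [9] accelerated Morrison's method by a tangent step. For convex problems the subject has since been developed under the name of level-set methods, following Lemaréchal, Nemirovskii and Nesterov [10]. Aravkin et al. [1] analyse Newton and secant steps with relative error $\varepsilon<1$; their bound corresponds to the factor $(1+\varepsilon)/2$ for the residual. Deng, Lan and Lin [3] obtain a linear rate for $D-M_k$ when a Lagrange multiplier exists, with a factor that tends to 1 as the multiplier grows. Estrin and Friedlander [5] show that such methods fail in the presence of a duality gap, so right continuity cannot be omitted.

Superlinear rates are known at nondegenerate roots [11], [12] and at roots of finite multiplicity [15], with exact or increasingly accurate values. Without convexity one can bisect on the level, as Meng et al. [13] do, which gives the factor $1/2$.

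Here we determine the best factor when $p$, $r$ and $\varepsilon$ all stay fixed. For a problem with a right continuous perturbation function and an *index* $\kappa$, defined in Section 2, it is

$$\rho=\frac{\alpha-1}{2\alpha-1},\qquad \alpha=(1+\varepsilon)^{\kappa}. \tag{2}$$

Convex problems with multipliers have an index when $G^{1/r}$ is a norm of the violation. So do nonconvex and degenerate problems built from polynomials, restricted analytic functions, exponentials and logarithms. For the latter $\kappa=\min\{\gamma,1/r\}$, where $\gamma$ is the Hölder exponent of the perturbation function (Theorem 3).

One rule, which knows neither $\kappa$ nor $\varepsilon$, attains (2) on every problem with an index (Theorem 2). It has factor at most $1/2$ under the hypothesis of [7] alone (Theorem 1). Theorems 4 and 5 give matching lower bounds for deterministic rules, even if they may decrease $p$ at will.

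Note that $\rho<1/2$ and $\rho\le\kappa\varepsilon$. Thus degeneracy, which slows down (1), improves the best attainable rate. For $\kappa=0$ the convergence is R-superlinear although $\varepsilon$ is fixed.

The results are asymptotic and count unconstrained minimizations. Unlike the iterations of [1], [3] and [7], the rule also tries levels above $D$. Remark 2 explains why this is necessary.

## 2. A rule for shifting the penalty function

Let $X$ be a topological space, $F:X\to R$, $G:X\to[0,\infty)$, and let $Q=\{x:G(x)=0\}$ be non-empty.

**Problem 2.** Compute $D=\inf_Q F$, a finite lower bound for $D$ being known.

Put $h(t)=\inf\{F(x):G(x)\le t\}$. As in Theorem 2 of [7], we assume throughout that

$$\lim_{t\to0+}h(t)=D. \tag{3}$$

Fix $p>0$, $r>0$ and $\varepsilon\ge0$, and define

$$I_T(x)=p\,(F(x)-T)_+^r+G(x),\qquad d(e)=\inf_{x\in X}I_{D-e}(x).$$

The function $d$ is nondecreasing, and

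$$d(e)=0\ \text{ for } e\le0,\qquad 0<d(e)\le pe^r\ \text{ for } e>0. \tag{4}$$

The upper bounds follow by taking $x\in Q$. For positivity, choose $t>0$ with $h(t)\ge D-e/2$; then $d(e)\ge\min\{t,\,p(e/2)^r\}$.

**Problem 3.** Given a level $T$, find a number $y$ with

$$d(D-T)\le y\le(1+\varepsilon)\,d(D-T). \tag{5}$$

Any such $y$ is called a *value at $T$*. Normally $y=I_T(x)$ for an approximate minimizer $x$, which is the subproblem of [7]. For $\varepsilon>0$ such an $x$ exists at every $T\ne D$, and also at $T=D$ if the infimum in Problem 2 is attained.

By (4), a value is positive if and only if $T<D$. A *bracket* is an interval $(M,M+w]$ containing $D$, so two values decide whether an interval is a bracket. A first bracket is found from the known lower bound by finitely many doublings of $w$.

Let $L_1(y)=\log y$ and $L_{l+1}=\operatorname{arsinh}L_l$. These versions of the iterated logarithms are strictly increasing on $(0,\infty)$.

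**Definition.** Problem 2 has *index* $\kappa\in(0,1/r]$ if

$$\lim_{e\to0+}d(\lambda e)/d(e)=\lambda^{1/\kappa}\quad\text{for all }\lambda>0. \tag{6}$$

It has *index* $0$ if this limit is $+\infty$ for all $\lambda>1$ and, for some $l$ and some positive function $\chi$,

$$\lim_{e\to0+}\frac{L_l(d(\lambda e))-L_l(d(e))}{\chi(e)}=\log\lambda\quad\text{for all }\lambda>0. \tag{7}$$

These are the conditions of Karamata and de Haan [2]. Observe that (6) implies (7) with $l=1$ and $\chi=1/\kappa$.

The method consists of passes, which are grouped into runs and stages. A pass balances the possible intervals of uncertainty, in the spirit of Kiefer's minimax search [8]. Runs and stages keep a hypothesis until it fails, as in identification by enumeration [6].

For positive integers $l,n$ and $0<\sigma<1/2$ we write

$$A=\frac{1-\sigma}{1-2\sigma},\qquad K=A\sigma^{-n^4},\qquad C=\log(2A),\qquad \delta=C/n .$$

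**A pass** uses a function $E$, called a *gauge*, which estimates $D-T$ from a value at $T$. Starting with the current bracket, repeat the following step $n$ times. Given the interval $(a,a+u]$, find a value $y$ at $T=a+\sigma u$.

- If $y=0$, the next interval is $(a,T]$.
- If $y>0$, it is $(T+s-\sigma u,\ T+s]$, where $s$ is the point of $[\sigma u,(1-\sigma)u]$ nearest to $E(y)$.

The intervals are nested, and each step multiplies their length by $\sigma$. Use two more values to test whether the last interval is a bracket. If it is, the pass *succeeds* and this interval becomes the current bracket. Otherwise the bracket is unchanged.

**A run** with parameters $(l,n,\sigma)$ starts from the current bracket $(M,M+w]$. Find values $y'$ at $M-w$ and $y''$ at $M-Kw$. If $y''\le y'$, the run *fails*. Otherwise form the $(2n+1)^2$ gauges

$$E(y)=w\exp\{i\delta+(\log K+i'\delta)\,z(y)\},\qquad z(y)=\frac{L_l(y)-L_l(y')}{L_l(y'')-L_l(y')}, \tag{8}$$

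where $i,i'$ are integers in $[-n,n]$. Perform passes with one gauge until a pass fails; then discard that gauge and take another. The run *succeeds* as soon as $n^3$ passes have succeeded, and it *fails* if no gauge is left.

A run uses at most $c_n=2+(n+2)(n^3+(2n+1)^2)$ values. A successful run multiplies the length of the bracket by $\sigma^{n^4}$. We call

$$\bar\sigma=\sigma^{n^4/c_n}$$

the *factor* of the triple $(l,n,\sigma)$. It tends to $\sigma$ as $n\to\infty$.

**Stage $j$**, for $j=1,2,\dots$, begins with the list of all triples such that $l,n\le j$, $n\sigma$ is an integer and $\bar\sigma<1/2$. The list is sorted by increasing factor. Repeatedly perform a run with the first triple on the list, deleting that triple if the run fails. If the list is empty, bisect the bracket instead. The stage ends when, after a run or a bisection, it has used at least $2^j$ values.

Let $(M_k,M_k+w_k]$ be the current bracket after $k$ values have been used. Let $T_k$ be the next level and $y_k$ the value found there.

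THEOREM 1. Under assumption (3), the sequence $M_k$ is nondecreasing, $M_k<D\le M_k+w_k$, and

$$\limsup_{k\to\infty}|T_k-D|^{1/k}\le\limsup_{k\to\infty}w_k^{1/k}\le\tfrac12 . \tag{9}$$

If $y_k=I_{T_k}(x_k)$, then $F(x_k)\to D$ and

$$(F(x_k)-D)_++G(x_k)^{1/r}=O(|T_k-D|). \tag{10}$$

Proof. Every new bracket is verified and lies in the preceding one. This gives the first two assertions.

After $k\ge2$ values the method is in a stage $j\le1+\log_2k$. Each stage so far contains at most $j^3$ failed runs, and each run costs $O(j^4)$ values. Hence all but $O(j^8)=o(k)$ of the $k$ values belong to bisections or to completed successful runs.

A successful run using $c\le c_n$ values multiplies the length of the bracket by

$$\bar\sigma^{c_n}\le\bar\sigma^{c}\le2^{-c}. \tag{11}$$

Therefore $w_k\le2^{-k+o(k)}w_0$.

In stage $j$ we have $A\le j$ and $1/\sigma\le j$, so $K\le j^{1+j^4}=\exp o(k)$. Every level lies in the closure of the current bracket or is one of the two initial levels of a run. Thus $|T_k-D|\le w_k\exp o(k)$, and (9) follows.

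By (4) and (5), $I_{T_k}(x_k)\le(1+\varepsilon)p|T_k-D|^r$, which gives (10). Finally, $F(x_k)\ge h(G(x_k))\to D$. Q.E.D.

The main result is the following.

THEOREM 2. If (3) holds and Problem 2 has index $\kappa$, then for every choice of values satisfying (5)

$$\limsup_{k\to\infty}(D-M_k)^{1/k}\le\limsup_{k\to\infty}w_k^{1/k}\le\rho,$$

where $\rho$ is given by (2). In particular, the convergence is R-superlinear if $\kappa=0$ or $\varepsilon=0$.

We need two lemmas.

LEMMA 1. Let a run start from a bracket of length $w$. Suppose that one of its gauges $E$ is nondecreasing and satisfies

$$e\le E(y)<Ae\quad\text{whenever}\quad w/K\le e\le w,\quad d(e)\le y\le(1+\varepsilon)d(e). \tag{12}$$

Then every pass of the run which uses $E$ succeeds.

Proof. Consider a step with $D\in(a,a+u]$. We show that the next interval contains $D$. This is clear if $y=0$.

Otherwise $e=D-T$ satisfies $0<e\le(1-\sigma)u$, and we must prove that $0\le s-e<\sigma u$. Since $\sigma^{n^4-1}w\le u\le w$, the number $e_0=\sigma u/A$ lies in $[w/K,w]$.

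If $e<e_0$, then $E(y)\le E((1+\varepsilon)d(e_0))<\sigma u$. Hence $s=\sigma u$, and the assertion holds.

If $e\ge e_0$, then $E(y)\ge e$ by (12), so $s\ge e$. For $s=\sigma u$ there is nothing more to prove. For $s>\sigma u$ we have $s\le E(y)<Ae$, and so

$$s-e<s\,(1-1/A)\le(1-\sigma)u\cdot\frac{\sigma}{1-\sigma}=\sigma u. \qquad\text{Q.E.D.}$$

LEMMA 2. Let Problem 2 have index $\kappa$, let $l$ be as in (7), and let $\rho<\sigma<1/2$. For every sufficiently large $n$ there is $w^*>0$ such that each run with parameters $(l,n,\sigma)$ and initial length $w\le w^*$ succeeds.

Proof. The inequality $\sigma>\rho$ means that $A>\alpha$. Fix $\lambda\in(\alpha,A)$, and take $n$ so large that

$$\log\lambda+7\delta<\log A,\qquad \log K\ge3C. \tag{13}$$

By the definition of the index, $(1+\varepsilon)d(e)\le d(\lambda e)$ for all small $e>0$. Put

$$\varphi(y)=\frac{L_l(y)-L_l(d(w))}{\chi(w)} .$$

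By (7), $\varphi(d(tw))\to\log t$ as $w\to0$. These functions of $t$ are monotone and their limit is continuous, so the convergence is uniform on $[1/K,2AK]$. Consequently, for all small $w$,

$$\log(e/w)-\delta\le\varphi(y)\le\log(\lambda e/w)+\delta \tag{14}$$

whenever $w/K\le e\le2Kw$ and $d(e)\le y\le(1+\varepsilon)d(e)$.

The distances from $D$ to the two initial levels lie in $[w,2w]$ and $[Kw,2Kw]$. By (13) and (14), the numbers

$$\xi'=\varphi(y'),\qquad \xi''=\varphi(y'')-\log K$$

belong to $[-\delta,\,C-6\delta]$. In particular $|\xi''-\xi'|\le C$ and $y''>y'$. Since $\varphi$ is an increasing affine function of $L_l$,

$$\varphi(y)=\xi'+(\log K+\xi''-\xi')\,z(y).$$

For $e$ and $y$ as in (12), this identity and (14) give

$$|z(y)|\le\frac{\log K+C}{\log K-C}\le2 .$$

Choose integers $i,i'\in[-n,n]$ such that

$$3\delta\le i\delta-\xi'\le4\delta,\qquad |i'\delta-(\xi''-\xi')|\le\delta.$$

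The corresponding gauge (8) is increasing, and for the same $e$ and $y$

$$\log(E(y)/w)-\varphi(y)=(i\delta-\xi')+(i'\delta-\xi''+\xi')\,z(y)\in[\delta,6\delta].$$

Together with (13) and (14) this yields $e\le E(y)\le\lambda e\exp(7\delta)<Ae$. By Lemma 1 this gauge is never discarded, so the run succeeds. Q.E.D.

Proof of Theorem 2. Let $\rho<\theta<1/2$, and choose a rational $\sigma\in(\rho,\theta)$. Take $l$ from (7). Take $n$ so that $n\sigma$ is an integer, $\bar\sigma\le\theta$, and Lemma 2 applies.

Since $w_k\to0$, from some stage on the triple $(l,n,\sigma)$ is on the list and never fails. From then on there are no bisections, and every run has factor at most $\theta$. The count in the proof of Theorem 1 and the first inequality of (11) give $w_k\le\theta^{k-o(k)}w_0$. It remains to let $\theta$ decrease to $\rho$. Q.E.D.

## 3. Influence of $p$, $r$ and $\varepsilon$ on the best rate

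We first compute the index. Let $\omega(t)=D-h(t)$, and put

$$\gamma=\lim_{t\to0+}\frac{\log\omega(t)}{\log t}\in[0,\infty]$$

when the limit exists. We set $\gamma=\infty$ if $\omega$ vanishes near zero.

The word *definable* refers to the o-minimal structure $R_{\rm an,exp}$. It contains the semialgebraic sets and functions, the analytic functions restricted to compact boxes, $\exp$ and $\log$. It is closed under composition and infima. Thus $h$ is definable whenever $X\subset R^N$, $F$ and $G$ are.

We use the following facts [4]. A definable function on a half-line is eventually $C^2$ and monotone, so it has a finite or infinite limit. Its derivatives are definable, and it is eventually bounded by a finite iterate of $\exp$.

THEOREM 3. Assume (3). Problem 2 has an index, independent of $p$, in each of the following cases.

(a) $\omega(t)=o(t^{1/r})$. Then $\kappa=1/r$.

(b) $\omega(bt)/\omega(t)\to b^\gamma$ as $t\to0+$ for all $b>0$, where $0<\gamma<\infty$. Then $\kappa=\min\{\gamma,1/r\}$.

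(c) $X$ is a convex set, $F$ and $G^{1/r}$ are convex, and $F+cG^{1/r}\ge D$ on $X$ for some $c\ge0$. Then $\kappa=1/r$.

(d) $h$ is definable near zero. Then $\gamma$ exists and $\kappa=\min\{\gamma,1/r\}$.

Proof. The definition of $h$ gives

$$d(e)=\inf_{t\ge0}\{p\,(e-\omega(t))_+^r+t\},\qquad e>0, \tag{15}$$

and only $t\le pe^r$ need be considered.

(a) For these $t$ we have $\omega(t)=o(e)$. Hence $d(e)/(pe^r)\to1$.

(b) Here $\omega(t)=t^{\gamma+o(1)}$ (see [2]), so the case $\gamma>1/r$ is covered by (a). For $\gamma\le1/r$ it suffices to prove

$$\limsup_{e\to0+} d(\lambda e)/d(e)\le\lambda^{1/\gamma}\quad\text{for all }\lambda>0,$$

because replacing $\lambda$ by $1/\lambda$ then gives the opposite bound. Let $b>\lambda^{1/\gamma}$, so that $\omega(bt)\ge\lambda\omega(t)$ for small $t$.

If $\gamma=1/r$, substituting $bt$ for $t$ in (15) gives $d(\lambda e)\le b\,d(e)$ for small $e$.

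If $\gamma<1/r$, fix $b'>1$ and put $t=b'd(e)$. By (15),

$$e\le\omega(t)+(t/p)^{1/r}=(1+o(1))\,\omega(t).$$

Since $b^\gamma>\lambda$, it follows that $\omega(bt)\ge\lambda e$ for small $e$. Hence $d(\lambda e)\le bb'd(e)$, and the required bound follows.

(c) The function $s\mapsto\omega(s^r)$ is concave and lies between $0$ and $cs$. Hence $\omega(s^r)/s$ has a finite limit at zero. Case (a) applies if this limit is zero, and case (b) if it is positive.

(d) The limit $\gamma$ exists by definability, and $d$ is definable near zero by (15). The definable functions

$$V_l(\tau)=-L_l(d(\exp(-\tau)))$$

tend to $+\infty$ with $\tau$. Let $\beta=\lim V_1'\in[0,\infty]$. Then $\log d(e)/\log e\to\beta$, and by the mean value theorem $d(\lambda e)/d(e)\to\lambda^\beta$ for $\lambda>1$.

For small $e$, formula (15) gives

$$d(e)\le e^{1/\gamma'}\ \text{ if }\gamma'>\gamma,\qquad d(e)\ge\min\{p(e/2)^r,(e/2)^{1/\gamma'}\}\ \text{ if }0<\gamma'<\gamma .$$

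With (4) this shows that $\beta=\max\{r,1/\gamma\}$, which settles the case $\gamma>0$.

For $\gamma=0$ we must still verify (7). Since $V_1$ is bounded by an iterate of $\exp$, some $V=V_l$ satisfies $V(\tau)\le\tau$ eventually. Also $V'>0$ eventually, and $V''/V'$ has a limit. A positive limit would make $V$ grow at least exponentially, and a negative one would make $V$ bounded. So the limit is zero.

Hence $V'(\tau+s)/V'(\tau)\to1$ uniformly for bounded $s$. Integration gives (7) with $\chi(e)=V'(\log(1/e))$. Q.E.D.

We now show that $\rho$ cannot be reduced, even when the problem is known up to an additive constant. Given Problem 2 and $0<c<1$, let $P_c$ be the problem on $X\times[0,\infty)$ with objective

$$F(x)-D+c+\zeta$$

and constraint violation $G(x)$. Its optimal value is $c$. It has the same function $d$ as Problem 2, and hence the same index.

By a *rule* we mean a deterministic procedure which at step $k$ chooses an estimate $M_k$, a level $T_k$ and a weight $p_k\in(0,p]$. It then receives the objective value and the constraint violation at some point that minimizes the corresponding penalty function up to the factor $1+\varepsilon$. The rule may know $X$, $F$, $G$, $D$ and $\varepsilon$, but these answers are its only further information about $c$.

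THEOREM 4. Let Problem 2 satisfy (3) and have index $\kappa>0$, and let $\varepsilon>0$. For every rule there exist $c\in(0,1)$ and admissible answers for $P_c$ such that

$$\limsup_{k\to\infty}|c-M_k|^{1/k}\ge\rho .$$

Proof. Write $d_{p'}$ for the function $d$ with weight $p'$. We first show that for each $\lambda\in(1,\alpha)$ there is $\eta=\eta(\lambda)>0$ such that

$$d_{p'}(e_1)<(1+\varepsilon)\,d_{p'}(e)\quad\text{if } 0<p'\le p,\ \ 0<e\le e_1\le\min\{\lambda e,\,e+\eta\}. \tag{16}$$

Choose $b$ with $\lambda^{1/\kappa}<b<1+\varepsilon$. Then $\lambda^r\le b$, and by (6) there is $e_0>0$ with $d(\lambda u)\le b\,d(u)$ for $0\le u\le e_0$.

For $p'<p$ define $q>0$ by $q=p'$ if $r\le1$, and by

$$q^{-1/(r-1)}=(p')^{-1/(r-1)}-p^{-1/(r-1)}$$

if $r>1$. In both cases $\min_{0\le s\le1}\{ps^r+q(1-s)^r\}=p'$. By homogeneity,

$$p'(v+e)_+^r=\min_{u\le e}\{p(v+u)_+^r+q(e-u)^r\}\quad\text{for all real }v.$$

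Put $v=F(x)-D$, add $G(x)$ and take the infimum over $x$. In view of (4),

$$d_{p'}(e)=\inf_{0\le u\le e}\{d(u)+q(e-u)^r\}.$$

Replacing $u$ by $\lambda u$ gives $d_{p'}(\lambda e)\le b\,d_{p'}(e)$ for $e\le e_0$. This also holds for $p'=p$, so (16) is proved for $e\le e_0$.

Now let $e>e_0$. There is a constant $B$, depending only on $b$ and $r$, such that $(v+\eta)_+^r\le bv_+^r+B\eta^r$ for all real $v$ and all $\eta>0$. Since $d_{p'}(e)\ge(p'/p)\,d(e_0)$, we get

$$d_{p'}(e+\eta)\le\{b+pB\eta^r/d(e_0)\}\,d_{p'}(e).$$

A sufficiently small $\eta$ completes the proof of (16).

Next we construct nested open intervals $J$ such that all answers given so far are admissible for every $c\in J$. Let $J=(a,a+w)$ with $w\le\eta(\lambda)$, and put $\sigma=(\lambda-1)/(2\lambda-1)$.

If $T_k\ge a+\sigma w$, keep the interval $(a,a+\sigma w)$ and answer $(T_k,0)$. For every remaining $c$ we have $c<T_k$. Hence $P_c$ has a feasible point with objective value $T_k$, and this point is an exact minimizer.

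If $T_k<a+\sigma w$, keep the interval $(a+w-\sigma w,\ a+w)$. Put $e_1=a+w-T_k$ and $e=e_1-\sigma w$. Then $e_1>(1-\sigma)w$, so $e>0$ and $e_1/e<(1-\sigma)/(1-2\sigma)=\lambda$. By (16) there is $x\in X$ with

$$p_k(F(x)-D+e_1)_+^r+G(x)\le(1+\varepsilon)\,d_{p_k}(e).$$

Answer $(F(x)-D+a+w,\ G(x))$. For every remaining $c$ this pair comes from the point $(x,\,a+w-c)$ of $P_c$. It is admissible because $c-T_k>e$.

In both cases the length of $J$ is multiplied by $\sigma$. Start with a sufficiently short interval in $(0,1)$. As its length tends to zero, let $\lambda$ increase to $\alpha$ slowly enough to preserve $w\le\eta(\lambda)$. Then $\sigma\to\rho$.

In addition, whenever $k$ is a square, trim $J$ before answering. Replace it by its second or its fourth fifth, choosing one at distance at least $|J|/10$ from $M_k$.

Up to step $k$ there are $O(\sqrt k)$ trimmings, so the lengths satisfy $|J_k|^{1/k}\to\rho$. The closure of each trimmed interval lies in its predecessor, so the intervals have a common point $c$. For this point $|c-M_k|\ge|J_k|/10$ at every square $k$. Q.E.D.

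Some assumption beyond (3) is needed to do better than bisection.

THEOREM 5. For every rule there is a problem with $X=R$, $F(x)=x$ and $0<D<1$, satisfying (3), on which the rule, not knowing $G$ or $D$, has $\limsup|D-M_k|^{1/k}\ge1/2$ for a suitable choice of exact minimizers.

Proof. We keep an interval $J=(a,a+w)$ such that $G$ is already defined on $(-\infty,a)$ and on $[a+w,\infty)$. On the first set it is a positive, nonincreasing, right continuous function with finitely many steps. On the second it is zero. Initially $J=(0,1)$ and $G=1$ on $(-\infty,0)$. When $J$ shrinks, extend $G$ by zero on the right and by a small positive constant on the left.

Let $\mu$ be the midpoint of $J$. If $T_k\ge\mu$, keep $(a,\mu)$ and return $x=T_k$.

Otherwise keep $(a',a+w)$, where $a'=\mu+w/(k+3)$. Choose the new constant so small that

$$p_k(\mu-T_k)^r+G(\mu)\le p_k(a'-T_k)^r.$$

The penalty function attains its minimum over $(-\infty,a')$. By the last inequality this is a global minimum, however $G$ is continued. Return a point attaining it.

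Trim $J$ at square $k$ as before, and let $D$ be the common point of the intervals, with $G(D)=0$. Then $|J_k|^{1/k}\to1/2$, which gives the estimate. Since $G$ is nonincreasing and positive to the left of $D$, condition (3) holds. Q.E.D.

REMARKS. 1. For the problems of Theorem 3 the best factor does not depend on $p$, and it depends on $r$ only through $\kappa$. For $0<\varepsilon<1$,

$$\rho\le1-(1+\varepsilon)^{-1/r}<1-(1-\varepsilon)^{1/r}.$$

Thus every fixed $p$ gives a smaller factor than the one obtained in [7] as $p\to0$.

2. Suppose that positive values $y_i$ have been found at levels $T_i$, and let

$$H=\max_i\{T_i+[y_i/((1+\varepsilon)p)]^{1/r}\}.$$

Adjoin to $X$ an isolated feasible point with $F=H$. All the $y_i$ remain admissible, and the optimal value becomes $H$. So a rule with fixed $p$ whose levels must never exceed the optimal value cannot go beyond $H$. If $\kappa<1/r$, the steps allowed in this way are $o(D-T_i)$, and linear convergence cannot be guaranteed.

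3. If the relative errors tend to zero, however slowly, the proof of Theorem 2 applies with every $\varepsilon>0$. The convergence is then R-superlinear on every problem that satisfies (3) and has an index.

4. The enumeration of gauges and triples does not affect the limiting factor, but it is expensive for moderate $k$. No claim of practical efficiency is made for it.

**Example 1.** Let $r=2$, and minimize $x_1$ subject to $0\le x_2\le x_1^3$, with

$$G(x)=(x_2-x_1^3)_+^2+(-x_2)_+^2 .$$

There is no Lagrange multiplier. For $x_1<0$ the least value of $G$ is $x_1^6/2$. Hence $\omega(t)=(2t)^{1/6}$ and $\kappa=1/6$.

The steps of (1) are at most $(D-M_k)^3/\sqrt{2p}$. So for $M_0<D$ and every $p$, its error is at least a constant times $k^{-1/2}$. The table compares the factors given by the formulas above; the last column belongs to this example.

| $\varepsilon$ | bisection | [7], limit $p\to0$ | $\rho$ for $\kappa=1/2$ | $\rho$ for $\kappa=1/6$ |
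|---|---|---|---|---|
| 0.5 | 0.5 | 0.293 | 0.155 | 0.0613 |
| 0.1 | 0.5 | 0.0513 | 0.0445 | 0.0155 |
| 0.01 | 0.5 | 0.00501 | 0.00494 | 0.00165 |

**Example 2.** Let $X=R$ and $F(x)=x$, with $G(x)=\exp(1/x)$ for $x<0$ and $G(x)=0$ for $x\ge0$. Then $\omega(t)=1/\log(1/t)$ for $0<t<1$, and $\kappa=0$ by Theorem 3(d).

Since $d(e)\le\exp(-1/e)$, the error of (1) started at $M_0<D$ is at least a constant times $1/\log k$. By Theorem 2, the rule of Section 2 converges R-superlinearly for every fixed $p$, $r$ and $\varepsilon$.
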